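\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
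\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Discrete-Time LQ Stochastic Nonzero-Sum Games with Random Coefficients:
Closed-Loop Nash Equilibria Beyond the Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies closed-loop Nash equilibria of two-person discrete-time linear-quadratic (LQ) stochastic games with random coefficients. Meng and Wu characterized them by cross-coupled stochastic Riccati equations (CCREs), using the invertibility of the closed-loop transition matrix, which can fail in discrete time. We give a necessary and sufficient condition that requires neither this invertibility nor definite weights. For standard positive weights and independent noises with infinite supports, we then prove two solvability results. The first identifies the deterministic dynamics for which the CCREs are solvable for all random weights. The second constructs equilibria without solving the CCREs on the whole horizon. Suppose that the state dimension $n$ exceeds twice each control dimension, that the dynamics stay away from a certain algebraic set, and that the matrix coefficients are constant, deterministic and generic on the last $\lceil\log_2 n\rceil+2$ stages. Then there is a continuum of equilibria, whatever the earlier random weights and the nonhomogeneous terms. This class includes games whose CCREs have no solution.
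\end{abstract}

\section{Introduction}

Closed-loop Nash equilibria of LQ games are usually obtained from coupled Riccati equations. For stochastic differential games with deterministic coefficients, Sun and Yong \cite{SY} characterized the equilibria in this way. For difference games, the Riccati recursion requires the solution of a linear system at each stage; see Ba\c{s}ar and Olsder \cite[Chapter 6]{BO}. Its solvability at every stage remains a hypothesis in recent work, such as that of Salizzoni, Hall and Kamgarpour \cite{SHK} and of Velasevic, Lanzetti and Mazumdar \cite{VLM}.

For difference games with random coefficients, Wu, Li and Meng \cite{WLM} treated open-loop equilibria, and Meng and Wu \cite{MW} treated closed-loop equilibria. The latter paper is the closest to ours. Its Theorem 3.2 produces an equilibrium from a solution of the CCREs and of two associated linear equations. Its Theorem 4.2 states that a Lyapunov form of these equations is necessary and sufficient, and its Remark 3.2 leaves the solvability of the CCREs open. The proof of necessity takes the closed-loop transition matrix $X_k$ to be invertible. This is automatic for differential equations but not for difference equations, and the necessity assertion does not hold as stated (Example \ref{exa}).

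If $X_k$ is singular, some states are not reached from any initial state, and the gains at those states can be used to deter deviations. The underlying idea is classical. It appears in Ba\c{s}ar's informational nonuniqueness for strategies with memory \cite{Basar,BO}, and in incentive strategies \cite{HLO,EH,KZ}. Our rank conditions play a role like that of the identifiability conditions of Fudenberg, Levine and Maskin \cite{FLM}. In the present problem, however, a strategy sees only the current state and the past noise, and must work for every initial state. The players therefore have to create the singularity themselves, and to find it optimal to do so. We show that multiplicative noise makes this possible. The paper has three main results.

\medskip
(i) \textbf{Exact Characterization.} Theorem \ref{thm:char} characterizes all closed-loop Nash equilibria under the hypotheses of \cite[Theorem 4.2]{MW}: bounded random coefficients, indefinite weights and martingale difference noise. It reduces to the conditions of \cite{MW} when the $X_k$ are invertible.

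(ii) \textbf{Solvability of the CCREs.} For standard positive weights, independent noises with infinite supports and deterministic dynamics, Theorem \ref{thm:ccre} shows that the CCREs are solvable for all random weights exactly when, at each stage, one player has no influence or both act through one common scalar input.

(iii) \textbf{Existence Beyond the CCREs.} For the same classes of weights and noises, Theorem \ref{thm:exist} constructs equilibria under explicit rank conditions. It uses the CCREs only on a final block of stages, where the matrix coefficients are deterministic. Theorem \ref{thm:gen} shows that the rank conditions hold generically, with a block of $\lceil\log_2n\rceil+1$ stages, when $n$ exceeds twice each control dimension. The earlier weights may be random and of any size, and the horizon may be arbitrarily long. In these dimensions, for horizons longer than the block, the CCREs miss a continuum of equilibria for almost all constant data.

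\medskip
Section 2 formulates the game. Section 3 proves (i) and (ii), and Section 4 proves (iii). Section 5 contains closing comments, and Appendix A gives the genericity argument.

\section{Preliminaries}

Let $\mathcal T=\{0,\dots,N-1\}$, let $\omega_0,\dots,\omega_{N-1}$ be real random variables, and put $\F_k=\sigma(\omega_0,\dots,\omega_k)$, with $\F_{-1}$ trivial. We write $\E_k=\E[\,\cdot\mid\F_{k-1}]$ and assume throughout that $\E_k\omega_k=0$ and $\E_k\omega_k^2=1$. A process is \emph{adapted} if its $k$th term is $\F_{k-1}$-measurable. The spaces of bounded and of square integrable adapted processes are $L^\infty_{\mathbb F}$ and $L^2_{\mathbb F}$. Relations between random variables hold almost surely. The Moore--Penrose inverse and the adjugate of a matrix $U$ are $U^\dagger$ and $\adj U$, and $e_1$ is the first unit vector of the appropriate size.

The letters $i,j$ always satisfy $\{i,j\}=\{1,2\}$. Player $i$ chooses $u^i_k\in\R^{m_i}$. We put $p=m_1+m_2$ and stack the controls into $u_k\in\R^p$. For a vector or matrix with $p$ rows, a superscript $i$ denotes its $i$th block row. In particular, $I^i$ is the $i$th block row of $I_p$. The state equation is
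\begin{equation}\label{state}
x_{k+1}=A_kx_k+B^1_ku^1_k+B^2_ku^2_k+b_k+(D_kx_k+E^1_ku^1_k+E^2_ku^2_k+\sigma_k)\omega_k,\qquad x_0=\xi\in\R^n,
\end{equation}
and Player $i$ minimizes
\begin{align*}
\mathcal J_i&=\E\Big[\tfrac12\ip{G^ix_N}{x_N}+\ip{g^i}{x_N}+\sum_{k\in\mathcal T}\ell^i_k(x_k,u^i_k)\Big],\\
\ell^i_k(x,v)&=\tfrac12\ip{Q^i_kx}{x}+\ip{L^i_kx}{v}+\tfrac12\ip{R^i_kv}{v}+\ip{q^i_k}{x}+\ip{\rho^i_k}{v}.
\end{align*}
This is the model of \cite{MW}, with the players indexed by superscripts. We call $G^i,Q^i,L^i,R^i$ the \emph{weights}, $b,\sigma,g^i,q^i,\rho^i$ the \emph{nonhomogeneous terms}, and
\[
\theta_k=\begin{pmatrix}A_k&B^1_k&B^2_k\\ D_k&E^1_k&E^2_k\end{pmatrix}\in\R^{2n\times(n+p)}
\]
the \emph{dynamics}. For a real variable $s$ and a gain $\Pi_k\in\R^{p\times n}$, set
\[
\bA_k(s)=A_k+sD_k,\quad \bB^i_k(s)=B^i_k+sE^i_k,\quad \bB_k(s)=[\bB^1_k(s),\bB^2_k(s)],\quad \bA^\Pi_k(s)=\bA_k(s)+\bB_k(s)\Pi_k .
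\]
An omitted argument means $s=\omega_k$. With $\bb_k=b_k+\omega_k\sigma_k$, equation \eqref{state} reads $x_{k+1}=\bA_kx_k+\bB_ku_k+\bb_k$.

\begin{ass}\label{a1}
$\theta,Q^i,L^i,R^i\in L^\infty_{\mathbb F}$ and $b,\sigma,q^i,\rho^i\in L^2_{\mathbb F}$. The terminal data are $\F_{N-1}$-measurable, with $G^i$ bounded and $g^i$ square integrable. The matrices $G^i,Q^i_k,R^i_k$ are symmetric.
\end{ass}

\begin{ass}\label{a2}
For some $\delta>0$ and all $i,k$, we have $G^i\succeq0$, $R^i_k\succeq\delta I$ and $Q^i_k\succeq L_k^{i\top}(R^i_k)^{-1}L^i_k$.
\end{ass}

\begin{ass}\label{a3}
The $\omega_k$ are independent, and the support of each of their laws is an infinite set.
\end{ass}

Assumption \ref{a1} combines Assumptions 2.1 and 2.2 of \cite{MW}, and Assumption \ref{a2} is their Assumption 2.3. Assumption \ref{a3} covers, for example, Gaussian and uniform white noise.

A \emph{strategy} of Player $i$ is an element $(\Pi^i,\Sigma^i)\in L^\infty_{\mathbb F}\times L^2_{\mathbb F}$, acting by $u^i_k=\Pi^i_kx_k+\Sigma^i_k$.

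\begin{pro}[\textbf{DSDG-CL}]
Find a strategy pair $(\Pi,\Sigma)$ such that, for every $\xi\in\R^n$, neither player can lower her cost by changing her own strategy. Such a pair is a \textbf{closed-loop Nash equilibrium}.
\end{pro}

Given a strategy pair, define $T^i\in L^\infty_{\mathbb F}$ and $\phi^i\in L^2_{\mathbb F}$ by $T^i_N=G^i$, $\phi^i_N=g^i$ and
\begin{align}
T^i_k&=Q^i_k+L_k^{i\top}\Pi^i_k+\Pi_k^{i\top}L^i_k+\Pi_k^{i\top}R^i_k\Pi^i_k+\E_k[\bA_k^{\Pi\top}T^i_{k+1}\bA^\Pi_k],\label{lyap}\\
\phi^i_k&=q^i_k+L_k^{i\top}\Sigma^i_k+\Pi_k^{i\top}(R^i_k\Sigma^i_k+\rho^i_k)+\E_k\big[\bA_k^{\Pi\top}\big(T^i_{k+1}(\bB_k\Sigma_k+\bb_k)+\phi^i_{k+1}\big)\big].\notag
\end{align}
Define also
\begin{equation}\label{notation}
\begin{aligned}
\cM^i_k&=R^i_kI^i+\E_k[\bB_k^{i\top}T^i_{k+1}\bB_k],&
\cL^i_k&=L^i_k+\E_k[\bB_k^{i\top}T^i_{k+1}\bA_k],\\
\Xi_k&=\cM_k\Pi_k+\cL_k,&
\zeta^i_k&=\cM^i_k\Sigma_k+\rho^i_k+\E_k[\bB_k^{i\top}(T^i_{k+1}\bb_k+\phi^i_{k+1})],
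\end{aligned}
\end{equation}
and let $\Upsilon^i_k$ be the $i$th diagonal block of the $p\times p$ matrix $\cM_k$. In the notation of \cite{MW}, $\Xi^i=\Lambda+\Upsilon\Pi^i$ and $\zeta^i=\Upsilon\Sigma^i+\Phi$. For a player $i$ and an $\R^{m_i}$-valued $w\in L^2_{\mathbb F}$, put
\begin{equation}\label{zc}
z_0=0,\qquad z_{k+1}=\bA^\Pi_kz_k+\bB^i_kw_k,\qquad c_k=2\ip{\Xi^i_kz_k}{w_k}+\ip{\Upsilon^i_kw_k}{w_k}.
\end{equation}

\begin{prop}\label{prop}
Let Assumption \ref{a1} hold. Let $x,u$ be the state and control generated by $(\Pi,\Sigma)$ from $\xi$.

\emph{(i)} The pair is a closed-loop Nash equilibrium if and only if $\Xi_kx_k+\zeta_k=0$ for all $\xi,k$, and $\E\sum_kc_k\ge0$ for all $i,w$.

\emph{(ii)} Under Assumption \ref{a2}, it suffices that for all $\xi$ and $i$ there be $y^i\in L^2_{\mathbb F}$ with $y^i_N=G^ix_N+g^i$ and
\begin{equation}\label{fbsde}
\begin{aligned}
y^i_k&=Q^i_kx_k+L_k^{i\top}u^i_k+q^i_k+\E_k[(\bA_k+\bB^j_k\Pi^j_k)^\top y^i_{k+1}],\\
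0&=L^i_kx_k+R^i_ku^i_k+\rho^i_k+\E_k[\bB_k^{i\top}y^i_{k+1}].
\end{aligned}
\end{equation}
\end{prop}

Part (ii) is the sufficiency half of \cite[Theorem 3.1]{MW}. We include its short proof.

\begin{proof}
(i) Fix $\xi$ and $i$. A deviation $(\tilde\Pi^i,\tilde\Sigma^i)$ with state $\tilde x$ has the same outcome as $(\Pi^i,\Sigma^i+w)$, where $w=(\tilde\Pi^i-\Pi^i)\tilde x+\tilde\Sigma^i-\Sigma^i\in L^2_{\mathbb F}$. So only deviations of the latter form matter, and their state is $x+z$. Put $V_k(v)=\frac12\ip{T^i_kv}{v}+\ip{\phi^i_k}{v}$. For square integrable $\F_{k-1}$-measurable $v$, expansion shows that
\[
\ell^i_k(v,\Pi^i_kv+\Sigma^i_k+w_k)+\E_kV_{k+1}(\bA^\Pi_kv+\bB_k\Sigma_k+\bb_k+\bB^i_kw_k)-V_k(v)
\]
equals $\ip{\Xi^i_kv+\zeta^i_k}{w_k}+\frac12\ip{\Upsilon^i_kw_k}{w_k}$ plus an integrable term that does not depend on $v$ or $w_k$. Take $v=x_k+z_k$ and sum over $k$. The deviation changes $\mathcal J_i$ by
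\[
\E\sum_k\ip{\Xi^i_kx_k+\zeta^i_k}{w_k}+\tfrac12\E\sum_kc_k .
\]
The first term is linear in $w$ and the second is a quadratic form in $w$. This proves (i).

(ii) Add $\Pi_k^{i\top}$ times the second line of \eqref{fbsde} to the first. Backward induction then gives $y^i_k=T^i_kx_k+\phi^i_k$, so the second line says that $\Xi^i_kx_k+\zeta^i_k=0$. Moreover, $\frac12\E\sum_kc_k$ is the quadratic part of $\mathcal J_i$ evaluated at the state $z$ and the control $\Pi^iz+w$. It is nonnegative by Assumption \ref{a2}.
\end{proof}

\section{Lyapunov-Type Equations and CCREs}

The state generated by $(\Pi,\Sigma)$ is $x_k=X_k\xi+x^0_k$, where $x^0$ is the state for $\xi=0$ and
\[
X_0=I,\qquad X_{k+1}=\bA^\Pi_kX_k .
\]
Put $C^i_1=\bB^i_0$ and $C^i_{k+1}=[\bA^\Pi_kC^i_k,\bB^i_k]$. Let $P^i_0=0$, and let $P^i_k=C^i_k(C^i_k)^\dagger$ be the orthogonal projection onto the range of $C^i_k$. This random subspace contains all displacements $z_k$ that Player $i$ can cause.

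The second-order condition is a backward equation on these subspaces, of the pseudoinverse type used for indefinite control in \cite{ACZ}. We drop the superscript $i$ on $Z$ and on the quantities with a tilde:
\begin{equation}\label{Zeq}
\left\{\begin{aligned}
Z_k&=\tilde\Delta_k+\tilde\Xi_k^\top\tilde\Upsilon_k^\dagger\tilde\Xi_k,\qquad Z_N=0,\\
\tilde\Delta_k&=\E_k[P^i_k\bA_k^{\Pi\top}Z_{k+1}\bA^\Pi_kP^i_k],\\
\tilde\Xi_k&=\Xi^i_kP^i_k-\E_k[\bB_k^{i\top}Z_{k+1}\bA^\Pi_kP^i_k],\\
\tilde\Upsilon_k&=\Upsilon^i_k-\E_k[\bB_k^{i\top}Z_{k+1}\bB^i_k].
\end{aligned}\right.
\end{equation}

\begin{defn}
A \emph{regular solution} of \eqref{Zeq} is an adapted positive semidefinite solution $Z$, not necessarily integrable, such that for all $k\in\mathcal T$
\begin{gather}
\E_k\tr\big([\bA^\Pi_kP^i_k,\bB^i_k]^\top Z_{k+1}[\bA^\Pi_kP^i_k,\bB^i_k]\big)<\infty,\label{fin}\\
\tilde\Upsilon_k\succeq0,\qquad (I-\tilde\Upsilon_k\tilde\Upsilon_k^\dagger)\tilde\Xi_k=0.\label{reg}
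\end{gather}
Condition \eqref{fin} gives meaning to the conditional expectations in \eqref{Zeq}.
\end{defn}

\begin{thm}\label{thm:char}
Let Assumption \ref{a1} hold. A strategy pair $(\Pi,\Sigma)$ is a closed-loop Nash equilibrium if and only if both of the following hold:

\emph{(i)} $\Xi_kX_k=0$ and $\Xi_kx^0_k+\zeta_k=0$ for all $k\in\mathcal T$;

\emph{(ii)} for each player, \eqref{Zeq} has a regular solution.

\noindent Under Assumption \ref{a2}, condition \emph{(ii)} always holds.
\end{thm}

\begin{proof}
Condition (i) is the first condition of Proposition \ref{prop}(i). Fix a player $i$. It remains to show that \eqref{Zeq} has a regular solution if and only if $\E\sum_kc_k\ge0$ for all $w$. The last assertion then follows from the proof of Proposition \ref{prop}(ii). Since $z_k=P^i_kz_k$, whenever \eqref{fin} holds we have
\begin{equation}\label{ident}
\E_k\ip{Z_{k+1}z_{k+1}}{z_{k+1}}-c_k=\ip{\tilde\Delta_kz_k}{z_k}-2\ip{\tilde\Xi_kz_k}{w_k}-\ip{\tilde\Upsilon_kw_k}{w_k}.
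\end{equation}

\textbf{Necessity.} We construct $Z_k\succeq0$ backwards so that
\begin{equation}\label{ind}
\E\ip{Z_kz_k}{z_k}\le\sum_{t<k}\E c_t\qquad\text{for all }w.
\end{equation}
For $k=N$ this is the hypothesis. Suppose that it holds at $k+1$. Each column of $C^i_{k+1}=[\bA^\Pi_kC^i_k,\bB^i_k]$ equals $z_{k+1}$ for some deterministic $w$. Hence $\tr(C_{k+1}^{i\top}Z_{k+1}C^i_{k+1})$ is integrable. As $(C^i_k)^\dagger$ is $\F_{k-1}$-measurable, \eqref{fin} follows. By \eqref{ident},
\begin{equation}\label{test}
\E\big[\ip{\tilde\Delta_kz_k}{z_k}-2\ip{\tilde\Xi_kz_k}{w_k}-\ip{\tilde\Upsilon_kw_k}{w_k}\big]\le\sum_{t<k}\E c_t .
\end{equation}
The integrand is integrable, and the right side does not involve $w_k$. We test \eqref{test} in three ways.

First take $w_t=0$ for $t<k$, and let $w_k$ be a rational vector times the indicator of an event in $\F_{k-1}$. This gives $\tilde\Upsilon_k\succeq0$.

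Next let $w_0,\dots,w_{k-1}$ be arbitrary, put $h=(I-\tilde\Upsilon_k\tilde\Upsilon_k^\dagger)\tilde\Xi_kz_k$, and take $w_k=-\alpha h1_{\{|h|\le\beta\}}$. The left side of \eqref{test} is at least $2\alpha\E[|h|^21_{\{|h|\le\beta\}}]$. Since $\alpha,\beta>0$ are arbitrary, $h=0$. Letting $z_k$ run through the columns of $C^i_k$ yields \eqref{reg}.

Finally define $Z_k\succeq0$ by \eqref{Zeq}, put $v=-\tilde\Upsilon_k^\dagger\tilde\Xi_kz_k$, and take $w_k=v1_{\{|v|\le\beta\}}$. As $\beta\to\infty$, monotone convergence in \eqref{test} gives \eqref{ind}.

\textbf{Sufficiency.} By \eqref{reg} and completion of the square, the right side of \eqref{ident} is at most $\ip{Z_kz_k}{z_k}$. Starting from $z_0=0$, forward induction gives \eqref{ind} for every $k$. The case $k=N$ is the required inequality.
\end{proof}

We say that a strategy pair is \emph{of Riccati type} if $\Xi_k=0$, $\zeta_k=0$ and $\Upsilon^i_k\succeq0$ for all $i,k$. These are the conditions of \cite[Theorem 4.2]{MW}. (The equation for $\phi^i$ there differs from ours by $\Pi_k^{i\top}\zeta^i_k=0$. The requirement $T^i\succeq0$ made there is automatic under Assumption \ref{a2}, and we omit it.)

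\begin{cor}\label{cor:ric}
Under Assumption \ref{a1}, every pair of Riccati type is a closed-loop Nash equilibrium. Conversely, an equilibrium for which $X_0,\dots,X_{N-1}$ are invertible is of Riccati type.
\end{cor}

\begin{proof}
If $\Xi=0$, then \eqref{Zeq} gives $Z=0$, and regularity means $\Upsilon^i_k\succeq0$. If the $X_k$ are invertible, condition (i) of Theorem \ref{thm:char} means $\Xi=0$ and $\zeta=0$.
\end{proof}

The converse fails without invertibility of the $X_k$, even if every $\bA_k$ is invertible.

\begin{exa}\label{exa}
Let $N=n=2$, $m_1=m_2=1$, $x_k=(\alpha_k,\beta_k)^\top$, and let $\omega_0$ have a symmetric law. Consider
\begin{gather*}
\alpha_1=\beta_0-\omega_0\alpha_0,\qquad \beta_1=(u^1_0-\alpha_0)+\omega_0(u^2_0-\beta_0),\\
\alpha_2=\alpha_1+u^1_1+u^2_1,\qquad\beta_2=\beta_1,\qquad
\mathcal J_i=\tfrac12\E[(u^i_0)^2+(u^i_1)^2+\alpha_2^2].
\end{gather*}
Here $\det\bA_0=1+\omega_0^2$ and $\bA_1=I$. The bounded variable $\gamma=3\operatorname{sgn}(\omega_0)/\E|\omega_0|$ satisfies $\E\gamma=\E[\omega_0^2\gamma]=0$ and $\E[\omega_0\gamma]=3$. Take the strategies
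\[
u^1_0=\alpha_0,\qquad u^2_0=\beta_0,\qquad u^1_1=-\tfrac13\alpha_1-\gamma\beta_1,\qquad u^2_1=-\tfrac13\alpha_1+\gamma\beta_1 .
\]
They give $\beta_1=0$ and $\alpha_2=(\beta_0-\omega_0\alpha_0)/3$. The adjoint processes are $y^i_2=(\alpha_2,0)^\top$, $y^1_1=\alpha_2(\frac23,\gamma)^\top$ and $y^2_1=\alpha_2(\frac23,-\gamma)^\top$. The stationarity conditions in \eqref{fbsde} read
\[
u^i_1+\alpha_2=0,\qquad\alpha_0+\E[\gamma\alpha_2]=0,\qquad\beta_0-\E[\omega_0\gamma\alpha_2]=0,
\]
and all of them hold. So this is a closed-loop Nash equilibrium, although $\Xi^1_1=(0,-\gamma)\ne0$.
\end{exa}

Under Assumption \ref{a2} we have $T^i_k\succeq0$ and $\Upsilon^i_k\succeq\delta I$ for every gain. The CCREs of \cite{MW} then ask for $\Pi\in L^\infty_{\mathbb F}$ satisfying \eqref{lyap} and
\begin{equation}\label{ccre}
\cM_k\Pi_k+\cL_k=0,\qquad k\in\mathcal T.
\end{equation}
This is a backward recursion, since $\cM_k$ and $\cL_k$ involve only later gains.

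\begin{thm}\label{thm:ccre}
Let Assumption \ref{a3} hold, let the dynamics be deterministic, and consider weights satisfying Assumptions \ref{a1} and \ref{a2}. Call stage $k$ \emph{simple} if $\bB^1_k(\cdot)=0$, or $\bB^2_k(\cdot)=0$, or the columns of $\bB_k(\cdot)$ are real multiples of a single vector polynomial.

\emph{(i)} The CCREs are solvable for all weights if and only if every stage is simple. The solution is then unique.

\emph{(ii)} Suppose that stage $k$ is not simple, that the later weights, including the $G^i$, are deterministic, and that the recursion has invertible $\cM_t$ for $t>k$. Then the CCREs can be made unsolvable by changing only the weights at time $k$ and the matrices $Q^i_{k+1}$, where $Q^i_N:=G^i$.
\end{thm}

\begin{proof}
Suppose that stage $k$ is simple and that the $T^i_{k+1}\succeq0$ are bounded. If some $\bB^i_k(\cdot)$ vanishes, then $\cM_k=\diag(\Upsilon^1_k,\Upsilon^2_k)$. Otherwise $\bB^i_k(s)=\beta(s)v_i^\top$ for a vector polynomial $\beta$ and constant vectors $v_i$. With $t_i=\E_k[\beta(\omega_k)^\top T^i_{k+1}\beta(\omega_k)]\ge0$, the formula for a rank-one perturbation gives
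\[
\det\cM_k=\det R^1_k\,\det R^2_k\,\Big(1+\sum_{i}t_i\,v_i^\top(R^i_k)^{-1}v_i\Big).
\]
In both cases $\cM_k$ is bounded and $\det\cM_k\ge\delta^p$. So $\Pi_k$ is unique and bounded, and backward induction proves sufficiency in (i). Necessity follows from (ii), applied with $G^i=0$, $Q^i_t=0$, $L^i_t=0$ and $R^i_t=I$ for $t>k$.

We prove (ii). As stage $k$ is not simple, there are $v^1,v^2$ such that the vector polynomials $\beta_i(s)=\bB^i_k(s)v^i$ are linearly independent over $\R$. Let $S$ be the support of $\omega_k$. The ratio $a^\top\beta_2(s)/a^\top\beta_1(s)$ takes infinitely many values on its domain in $\R^n\times S$. Indeed, if it took only the values $t_1,\dots,t_d$, the nonzero polynomial
\[
a^\top\beta_1(s)\prod_{l=1}^d a^\top\big(\beta_2(s)-t_l\beta_1(s)\big)
\]
in $(a,s)$ would vanish on $\R^n\times S$, which is impossible since $S$ is infinite.

So the ratio takes two distinct nonzero values of the same sign. After rescaling $v^2$, it is less than $-1$ at a point $(a_1,s_1)$ and lies in $(-1,0)$ at a point $(a_2,s_2)$. With $\beta=\beta_1+\beta_2$, it follows that
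\[
(a_i^\top\beta_i(s))(a_i^\top\beta(s))<0
\]
on an open interval $S_i$ containing $s_i$, and $\{\omega_k\in S_i\}$ has positive probability.

Add $\alpha1_{\{\omega_k\in S_i\}}a_ia_i^\top$ to $Q^i_{k+1}$. The gains after time $k$ are still uniquely determined and are unchanged, and $T^i_{k+1}$ increases by the same matrix. By independence, $h_i=-\E_k[\bB_k^{i\top}T^i_{k+1}\beta(\omega_k)]$ is deterministic, and $\ip{h_i}{v^i}>0$ for large $\alpha$. The matrix
\[
R^i_k=\frac{h_ih_i^\top}{\ip{h_i}{v^i}}+I-\frac{v^iv^{i\top}}{|v^i|^2}
\]
is positive definite and maps $v^i$ to $h_i$. With this choice $\cM_k$ is deterministic and $\cM_kv=0$. Choose $L^1_k,L^2_k$ so that a column of $\cL_k$ lies outside the range of $\cM_k$, and set $Q^i_k=L_k^{i\top}(R^i_k)^{-1}L^i_k$. Then \eqref{ccre} has no solution at time $k$.
\end{proof}

\section{Closed-Loop Solvability Beyond the CCREs}

Theorem \ref{thm:ccre} shows that the CCREs give existence for arbitrary weights only for very special dynamics. We now use Riccati gains only from some time $\tau$ on. Before $\tau$, the players follow gains $K_k$ that make $\bA^K_k(s)$ singular for every $s$ and are chosen from the dynamics alone. A deviation moves the state off a hyperplane, and the opponent's gain across that hyperplane is chosen to make the deviation unprofitable.

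\begin{defn}\label{def:mon}
A column $f(s)$ of real polynomials is \emph{free} if the entries of $f(s)$ and $sf(s)$ together are linearly independent over $\R$. Let $\theta\in\R^{2n\times(n+p)}$, let $K\in\R^{p\times n}$, and let $\nu\in\R[s]^n$ have degree at most $n$. We call $(\theta,K,\nu)$ a \emph{monitoring triple} if
\begin{enumerate}
\item[(M1)] $\theta$ has rank $n+p$;
\item[(M2)] $\nu(s)^\top\bA^K(s)\equiv0$;
\item[(M3)] $f^i(s):=[\bB^j(s)e_1,\bB^i(s)]^\top\nu(s)$ is free for $i=1,2$.
\end{enumerate}
\end{defn}

\begin{ass}\label{a4}
There is $\tau\in\{1,\dots,N-1\}$ with the following properties.
\begin{enumerate}
\item[(a)] For $k<\tau$ there are $\F_{k-1}$-measurable $K_k$ and $\nu_k(\cdot)$ such that $(\theta_k,K_k,\nu_k)$ takes its values in a compact set of monitoring triples. For $k=\tau-1$ the triple is deterministic.
\item[(b)] The dynamics and weights at times $k\ge\tau$, including the $G^i$, are deterministic, and the recursion \eqref{ccre} has invertible $\cM_k$ for $k\ge\tau$. Its gains are denoted by $K_k$.
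\item[(c)] $\cO^i_\tau=\R^{1\times n}$ for $i=1,2$, where $\cO^i_{N-1}$ is the row space of $\E[\bB_{N-1}^{j\top}G^i\bA^K_{N-1}]$ and
\[
\cO^i_k=\operatorname{span}\{v\bA^K_k(s):v\in\cO^i_{k+1},\ s\in\R\}.
\]
\item[(d)] For $\tau\le k\le N-2$ and $i=1,2$, the column
\[
f^i_k(s;\mu):=\big[\det\bA^K_k(s),\ \mu^\top\adj(\bA^K_k(s))\bB^i_k(s)\big]^\top
\]
is free at $\mu=\bar\mu_k$, where $\bar\mu_\tau=\nu_{\tau-1}(0)$ and $\bar\mu_{k+1}=\adj(\bA^K_k(0))^\top\bar\mu_k$.
\end{enumerate}
\end{ass}

This assumption involves neither the weights before time $\tau$ nor the nonhomogeneous terms.

\begin{thm}\label{thm:exist}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a4} hold. Then Problem (DSDG-CL) has a closed-loop Nash equilibrium whose outcome, for every $\xi$, is
\[
u_k=K_kx_k+a_k,\qquad k\in\mathcal T,
\]
where $a\in L^2_{\mathbb F}$ does not depend on $\xi$.
\end{thm}

\begin{proof}
In this proof $T^i$, $\cM$ and $\Xi$ are given by \eqref{lyap} and \eqref{notation} for the gain $K$. Thus $\Xi_k=0$ for $k\ge\tau$. We put
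\[
W^i_k=\E_k[\bB_k^{j\top}T^i_{k+1}\bA^K_k],\qquad \chi_k=\exp(-\omega_k^2).
\]
The factor $\chi_k$ serves to make polynomials in $\omega_k$ bounded.

\subsubsection*{Step 1: Form of the gains}
Define a bounded adapted process $\mu$ by $\mu_0=\mu_N=0$ and
\[
\mu_{k+1}=\chi_k\nu_k(\omega_k)\quad(k<\tau),\qquad
\mu_{k+1}=\chi_k\adj(\bA^K_k)^\top\mu_k\quad(\tau\le k\le N-2).
\]
Let $d_k=\chi_k\det\bA^K_k$ for $\tau\le k\le N-2$, and $d_k=0$ otherwise. By (M2) and the adjugate identity,
\begin{equation}\label{normal}
\bA_k^{K\top}\mu_{k+1}=d_k\mu_k,\qquad k\in\mathcal T.
\end{equation}
The equilibrium gain will be
\begin{equation}\label{gain}
\Pi_k=K_k+\gamma_k\mu_k^\top .
\end{equation}
Here $\gamma^1_k$ and $\gamma^2_k$ equal $e_1$ for $k<\tau$, and $\gamma_k=0$ for $\tau\le k\le N-2$. In Steps 2 and 3 we find a bounded $\F_{N-2}$-measurable $\gamma_{N-1}$ and bounded adapted rows $\lambda^i_k\in\R^{1\times n}$, with $\lambda^i_N=0$, such that for all $k\in\mathcal T$
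\begin{align}
\gamma_k^{j\top}W^i_k+\E_k\big[(d_k+\mu_{k+1}^\top\bB^j_k\gamma^j_k)\lambda^i_{k+1}\bA^K_k\big]&=\lambda^i_k,\label{c1}\\
\Xi^i_k+\E_k[\bB_k^{i\top}\mu_{k+1}\lambda^i_{k+1}\bA^K_k]&=0,\label{c2}\\
\cM^i_k+\E_k[\bB_k^{i\top}\mu_{k+1}\lambda^i_{k+1}\bB_k]&=\cN^i_k.\label{c3}
\end{align}
In \eqref{c3}, $\cN_k=I_p$ for $k<\tau$ and $\cN_k=\cM_k$ for $k\ge\tau$. So every $\cN_k$ is deterministic and invertible.

The unknowns in the equations for Player $i$ are $\lambda^i$ and $\gamma^j_{N-1}$, so the players can be treated separately. Fix $i$, and drop it from $\lambda$, $W$, $\cO$ and $f$. For $k<\tau$, let $f_k(s)$ be the column in (M3) for the triple $(\theta_k,K_k,\nu_k)$. For $\tau\le k\le N-2$, let $f_k(s)=f_k(s;\mu_k)$. In both cases
\begin{equation}\label{fk}
\chi_kf_k(\omega_k)=\begin{pmatrix}d_k+\mu_{k+1}^\top\bB^j_k\gamma^j_k\\ \bB_k^{i\top}\mu_{k+1}\end{pmatrix}.
\end{equation}
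Let $h_k(s)$ be the column obtained by stacking $f_k(s)$ on $sf_k(s)$, and define $h_k(s;\mu)$ likewise.

\subsubsection*{Step 2: Gram matrices}
Put $\pi_{N-1}=1$. For $k=N-2,\dots,\tau$ and deterministic $\mu\in\R^n$, define
\[
\Gamma_k(\mu)=\E\big[\chi_k^2\,\pi_{k+1}\big(\chi_k\adj(\bA^K_k)^\top\mu\big)\,h_k(\omega_k;\mu)h_k(\omega_k;\mu)^\top\big],\qquad \pi_k(\mu)=\det\Gamma_k(\mu).
\]
Each entry of $h_k(s;\mu)$ is homogeneous in $\mu$. By induction, each $\pi_k$ is therefore a nonnegative homogeneous polynomial.

We claim that $\pi_k(\bar\mu_k)>0$. If this holds at $k+1$, the polynomial $s\mapsto\pi_{k+1}(\adj(\bA^K_k(s))^\top\bar\mu_k)$ is positive at $s=0$. By homogeneity, the scalar weight in $\Gamma_k(\bar\mu_k)$ is then positive except at finitely many values of $\omega_k$. By (d), a nontrivial linear combination of the entries of $h_k(\cdot\,;\bar\mu_k)$ has finitely many zeros. The law of $\omega_k$ is not carried by a finite set, so $\Gamma_k(\bar\mu_k)\succ0$. This proves the claim.

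For $k<\tau$, put $\pi_k=1$ and
\[
\Gamma_k=\E_k[\chi_k^2\,\pi_{k+1}(\mu_{k+1})\,h_k(\omega_k)h_k(\omega_k)^\top].
\]
By independence, $\Gamma_k$ is a continuous function of $(\theta_k,\nu_k)$. The same argument shows that it is positive definite. It uses (M3) and, for $k=\tau-1$, the inequality $\pi_\tau(\nu_{\tau-1}(0))>0$. By (a), $\Gamma_k^{-1}$ is bounded.

\subsubsection*{Step 3: Solution of \eqref{c1}--\eqref{c3}}
We work forwards from $\lambda_0=0$. Let $k<\tau$ and suppose that $\lambda_k$ is given. We have
\[
[\bA^K_k(s),\bB_k(s)]=[I_n,sI_n]\,\theta^K_k,\qquad \theta^K_k:=\theta_k\begin{pmatrix}I_n&0\\K_k&I_p\end{pmatrix}.
\]
By (M1) and compactness, $(\theta^K_k)^\dagger$ is a bounded left inverse of $\theta^K_k$. Define bounded $\F_{k-1}$-measurable $(m_i+1)\times n$ matrices $H_0,H_1$ by
\[
[H_0,H_1]=H(\theta^K_k)^\dagger,\qquad H=\begin{pmatrix}\lambda_k-e_1^\top W_k&0\\-\Xi^i_k&I^i-\cM^i_k\end{pmatrix},
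\]
and set
\[
\lambda_{k+1}=\pi_{k+1}(\mu_{k+1})\,v_{k+1},\qquad v_{k+1}=\chi_kh_k(\omega_k)^\top\Gamma_k^{-1}\begin{pmatrix}H_0\\H_1\end{pmatrix}.
\]
Both rows are bounded and $\F_k$-measurable. The definition of $\Gamma_k$ gives $\E_k[\chi_k\omega_k^lf_k(\omega_k)\lambda_{k+1}]=H_l$ for $l=0,1$. Hence
\[
\E_k\big[\chi_kf_k(\omega_k)\lambda_{k+1}[\bA^K_k,\bB_k]\big]=[H_0,H_1]\theta^K_k=H.
\]
By \eqref{fk}, this proves \eqref{c1}--\eqref{c3} at time $k$.

Now let $\tau\le k\le N-2$. Suppose that $\lambda_k=\pi_k(\mu_k)v_k$, where $v_k$ is bounded, $\F_{k-1}$-measurable and $\cO_k$-valued. By (c), this is true for $k=\tau$. Write $\bA^K_k(s)=U_0+sU_1$. Since $\cO_k=\cO_{k+1}U_0+\cO_{k+1}U_1$, there are $v',v''\in\cO_{k+1}$, depending linearly on $v_k$, with $v_k=v'U_0+v''U_1$. Set
\[
\lambda_{k+1}=\pi_{k+1}(\mu_{k+1})\,v_{k+1},\qquad v_{k+1}=\chi_kh_k(\omega_k)^\top\adj(\Gamma_k(\mu_k))\begin{pmatrix}e_1v'\\e_1v''\end{pmatrix},
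\]
with $e_1\in\R^{m_i+1}$. The row $v_{k+1}$ is bounded. It is a linear combination of $v'$ and $v''$, so it lies in $\cO_{k+1}$. By independence and the identity $\Gamma\adj\Gamma=(\det\Gamma)I$,
\[
\E_k[\chi_kf_k(\omega_k)\lambda_{k+1}]=\pi_k(\mu_k)e_1v',\qquad
\E_k[\chi_k\omega_kf_k(\omega_k)\lambda_{k+1}]=\pi_k(\mu_k)e_1v''.
\]
By \eqref{fk}, the first rows of these identities give $\E_k[d_k\lambda_{k+1}\bA^K_k]=\lambda_k$, which is \eqref{c1}. The other rows show that the expectations in \eqref{c2} and \eqref{c3} vanish, as required.

At the last stage, $\lambda_{N-1}$ lies in the row space $\cO_{N-1}$ of the deterministic matrix $W_{N-1}$. Put $\gamma_{N-1}^{j\top}=\lambda_{N-1}W_{N-1}^\dagger$. Since $\lambda_N=0$, equations \eqref{c1}--\eqref{c3} hold at $N-1$ as well.

\subsubsection*{Step 4: Verification of the equilibrium}
Put $Y^i_k=T^i_k+\mu_k\lambda^i_k$. This matrix is bounded and need not be symmetric, and $Y^i_N=G^i$. Equations \eqref{c2} and \eqref{c3} say that
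\begin{equation}\label{Y1}
L^i_k+R^i_kK^i_k+\E_k[\bB_k^{i\top}Y^i_{k+1}\bA^K_k]=0,\qquad R^i_kI^i+\E_k[\bB_k^{i\top}Y^i_{k+1}\bB_k]=\cN^i_k .
\end{equation}
By \eqref{gain}, $\bA_k+\bB^j_k\Pi^j_k=\bA^K_k-\bB^i_kK^i_k+\bB^j_k\gamma^j_k\mu_k^\top$. Using \eqref{Y1}, \eqref{lyap} and \eqref{normal}, and then \eqref{c1}, we obtain
\begin{equation}\label{Y2}
\begin{aligned}
&Q^i_k+L_k^{i\top}K^i_k+\E_k[(\bA_k+\bB^j_k\Pi^j_k)^\top Y^i_{k+1}\bA^K_k]\\
&\qquad=T^i_k+\mu_k\E_k[d_k\lambda^i_{k+1}\bA^K_k]+\mu_k\gamma_k^{j\top}\big(W^i_k+\E_k[\bB_k^{j\top}\mu_{k+1}\lambda^i_{k+1}\bA^K_k]\big)=Y^i_k .
\end{aligned}
\end{equation}
Define $a$ and $\psi^i$ backwards by $\psi^i_N=g^i$ and
\begin{align*}
\cN^i_ka_k&=-\rho^i_k-\E_k[\bB_k^{i\top}(Y^i_{k+1}\bb_k+\psi^i_{k+1})],\qquad i=1,2,\\
\psi^i_k&=q^i_k+L_k^{i\top}a^i_k+\E_k\big[(\bA_k+\bB^j_k\Pi^j_k)^\top\big(Y^i_{k+1}(\bB_ka_k+\bb_k)+\psi^i_{k+1}\big)\big].
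\end{align*}
These processes are in $L^2_{\mathbb F}$ by the conditional Cauchy--Schwarz inequality. Let $x$ be the state generated from $\xi$ by $u_k=K_kx_k+a_k$, and let $x^0$ be this state for $\xi=0$. By \eqref{Y1} and \eqref{Y2}, $y^i_k=Y^i_kx_k+\psi^i_k$ satisfies \eqref{fbsde}.

Finally set $\Sigma_k=a_k-\gamma_k\mu_k^\top x^0_k$. This process is in $L^2_{\mathbb F}$ and does not depend on $\xi$. From $\mu_0=0$ and \eqref{normal} we get $\mu_k^\top(x_k-x^0_k)=0$ for all $k$ and $\xi$. Therefore $\Pi_kx_k+\Sigma_k=K_kx_k+a_k$, so $(x,u)$ is the outcome of $(\Pi,\Sigma)$. Proposition \ref{prop}(ii) completes the proof.
\end{proof}

The next theorem shows that Assumption \ref{a4} holds generically when $n$ exceeds twice each control dimension. Let $\bw=(G^i,Q^i,L^i,R^i)_{i=1,2}$ range over the vector space of constant deterministic weights, with $G^i,Q^i,R^i$ symmetric.

\begin{thm}\label{thm:gen}
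Let $n>2\max(m_1,m_2)$ and $r=\lceil\log_2n\rceil+1$. There are nonzero polynomials $\Delta_1(\theta)$ and $\Delta_2(\theta,\bw)$, depending only on $n,m_1,m_2$, with the following property. Let $N>r$ and $\tau=N-r$, let Assumptions \ref{a1}--\ref{a3} hold, and suppose that

\emph{(i)} $|\Delta_1(\theta_k)|$ is bounded below by a positive constant for all $k\in\mathcal T$;

\emph{(ii)} $\theta_k=\theta$ for $k\ge\tau-1$ and the weights from time $\tau$ on equal $\bw$, where $\theta,\bw$ are deterministic and $\Delta_2(\theta,\bw)\ne0$.

\noindent Then Problem (DSDG-CL) has a continuum of closed-loop Nash equilibria with pairwise different transition matrices $X_1$.
\end{thm}

The proof is in Appendix A.

\begin{cor}\label{cor:gen}
Let $n>2\max(m_1,m_2)$, let $r$ be as above, and let Assumption \ref{a3} hold.

\emph{(i)} Let $N\ge r+1$. For Lebesgue almost all constant data $(\theta,\bw)$ satisfying Assumption \ref{a2}, and all nonhomogeneous terms, there is exactly one equilibrium of Riccati type and there is a continuum of other equilibria.

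\emph{(ii)} Let $N\ge r+2$. For almost every constant $\theta$, there are weights satisfying Assumptions \ref{a1} and \ref{a2} for which the CCREs have no solution, while closed-loop Nash equilibria exist for all nonhomogeneous terms.
\end{cor}

\begin{proof}
(i) Along the recursion \eqref{ccre}, each $\det\cM_k$ is a rational function of $(\theta,\bw)$. It equals $1$ when $R^i=I$ and the other weights vanish. So for almost all data every $\cM_k$ is invertible, and the equations $\Xi=0$, $\zeta=0$ determine exactly one pair $(\Pi,\Sigma)$. Also $\Delta_1\Delta_2\ne0$ almost everywhere, so Theorem \ref{thm:gen} applies.

(ii) The weights satisfying Assumption \ref{a2} form a set with nonempty interior. Hence almost every $\theta$ has rank $n+p$ and admits such weights $\bw$ with $\Delta_1(\theta)\Delta_2(\theta,\bw)\neq0$. Use $\bw$ from time $\tau=N-r$ on. Before $\tau$, take $Q^i=0$, $L^i=0$ and $R^i=\alpha I$, with $\alpha$ so large that $\cM_{\tau-1}$ is invertible. No stage is simple, so Theorem \ref{thm:ccre}(ii) applies with $k=\tau-2$. It changes only weights before time $\tau$, so Theorem \ref{thm:gen} still applies.
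\end{proof}

\begin{rmk}[A condition at the last stage is needed]
Let Assumption \ref{a3} hold and $N\ge2$. Suppose that the matrix coefficients of the last stage and the $G^i$ are deterministic, and that $v^\top\cM_{N-1}=0$ for a unit vector $v$. Take $\rho_{N-1}=v/(1+\omega_{N-2}^2)$, and let the other nonhomogeneous terms vanish. By Proposition \ref{prop}(i), an equilibrium would satisfy
\[
v^\top\cL_{N-1}x_{N-1}=-1/(1+\omega_{N-2}^2).
\]
Given $\F_{N-3}$, the left side is affine in $\omega_{N-2}$, so equality holds for at most three values of $\omega_{N-2}$. Hence there is no equilibrium, however long the horizon.
\end{rmk}

\begin{rmk}[Scope]
The equilibria of Theorem \ref{thm:exist} are equilibria from time $0$ for all initial states, as Problem (DSDG-CL) requires. They need not remain equilibria when the game is restarted from a state off the equilibrium paths. Their gains depend on the past noise even for deterministic data, as the strategy class of \cite{MW} allows. Corollary \ref{cor:gen} therefore does not conflict with uniqueness results for subgame perfect equilibria or for deterministic gains.
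\end{rmk}

\section{Conclusion}

Closed-loop Nash equilibria of LQ difference games with random coefficients are characterized by a stationarity condition on the equilibrium paths and a backward equation on the subspaces that each player can reach. These conditions reduce to the CCREs when the transition matrices are invertible. For standard positive weights, independent noises with infinite supports and $n>2\max(m_1,m_2)$, singular transition matrices give an existence theorem in which only the last $\lceil\log_2n\rceil+1$ Riccati steps must be solved, provided that the dynamics are generic and the final data are deterministic and generic. We do not know whether the dimension bound is optimal, or how far the final data may be allowed to be random.

\begin{thebibliography}{99}
\bibitem{ACZ} M. Ait Rami, X. Chen and X. Y. Zhou, Discrete-time indefinite LQ control with state and control dependent noises, \emph{J. Global Optim.} 23 (2002), 245--265.
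\bibitem{Basar} T. Ba\c{s}ar, A counterexample in linear-quadratic games: existence of nonlinear Nash solutions, \emph{J. Optim. Theory Appl.} 14 (1974), 425--430.
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, 1999.
\bibitem{EH} H. Ehtamo and R. P. H\"am\"al\"ainen, Incentive strategies and equilibria for dynamic games with delayed information, \emph{J. Optim. Theory Appl.} 63 (1989), 355--369.
\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin, The folk theorem with imperfect public information, \emph{Econometrica} 62 (1994), 997--1039.
\bibitem{Gant} F. R. Gantmacher, \emph{The Theory of Matrices}, Vol. 2, Chelsea, 1959.
\bibitem{HLO} Y. C. Ho, P. B. Luh and G. J. Olsder, A control-theoretic view on incentives, \emph{Automatica} 18 (1982), 167--179.
\bibitem{KZ} E. Kanani Kuchesfehani and G. Zaccour, Incentive equilibrium strategies in dynamic games played over event trees, Les Cahiers du GERAD G-2015-17, 2015.
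\bibitem{MW} Q. Meng and Y. Wu, Discrete-time LQ stochastic two person nonzero sum difference games with random coefficients: closed-loop Nash equilibrium, arXiv preprint, July 2025.
\bibitem{SHK} G. Salizzoni, S. Hall and M. Kamgarpour, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, arXiv:2508.20675.
\bibitem{SY} J. Sun and J. Yong, Linear quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria, arXiv:1607.04526.
\bibitem{VLM} B. Velasevic, N. Lanzetti and E. Mazumdar, Strategically robust multi-agent control, arXiv:2611.16388.
\bibitem{WLM} Y. Wu, X. Li and Q. Meng, Discrete-time LQ stochastic two-person nonzero-sum difference games with random coefficients: open-loop Nash equilibrium, arXiv:2410.01741.
\end{thebibliography}

\appendix
\section{Generic Validity of the Rank Conditions}

We prove Theorem \ref{thm:gen}. A subset of a real vector space of finite dimension is \emph{Zariski open} if it has the form $\{\Delta\ne0\}$ for a polynomial $\Delta$. Full rank of a matrix with rational entries, on the set where its denominators do not vanish, is a condition of this kind. So is freeness of a column whose coefficients are rational functions. Finitely many nonempty Zariski open sets have nonempty intersection, so such conditions may be tested at different points.

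Let $\R_d[s]$ be the space of polynomials of degree at most $d$, with the Euclidean inner product of coefficients. In this appendix bold matrices are polynomials in $s$. Put
\[
m=\max(m_1,m_2),\qquad\varepsilon=\lfloor n/p\rfloor,\qquad\eta=n-1-\varepsilon .
\]
Since $m+1\le p\le2m<n$, we have $\varepsilon\ge1$ and
\begin{equation}\label{dims}
\eta+1=\Big\lceil n\,\frac{p-1}{p}\Big\rceil\ge\Big\lceil\frac{(2m+1)m}{m+1}\Big\rceil=2m,\qquad (p-1)(\varepsilon+1)\ge\eta+1 .
\end{equation}

\subsubsection*{Step 1: A base point}
Let $\mathsf L_d(s)$ be the $d\times(d+1)$ Kronecker block \cite[Chapter XII]{Gant}, with $s$ on the diagonal and $-1$ on the superdiagonal. The $n\times n$ pencil $\cP(s)=\diag(\mathsf L_\varepsilon(s),\mathsf L_\eta(s)^\top)$ has rank $n-1$ for every $s$. Its right and left kernels are spanned by
\[
\tilde\kappa(s)=(1,s,\dots,s^\varepsilon,0,\dots,0)^\top,\qquad \nu^\circ(s)=(0,\dots,0,1,s,\dots,s^\eta)^\top .
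\]
As $\bB(s)$ ranges over the $n\times p$ matrices of degree at most one, the entries of $\nu^{\circ\top}\bB$ range freely over $\R_{\eta+1}[s]$. We claim that $\bB$ and $\tilde K\in\R^{p\times n}$ can be chosen with the following three properties.
\begin{enumerate}
\item[(P1)] The map $(\kappa,\upsilon)\mapsto\cP\kappa+\bB\upsilon$ from $\R_\varepsilon[s]^{n+p}$ to $\R_{\varepsilon+1}[s]^n$ is onto.
\item[(P2)] $[\bB^je_1,\bB^i]^\top\nu^\circ$ is free for $i=1,2$.
\item[(P3)] $V=(\cP(0)-\bB(0)\tilde K)^{-1}$ exists, and with $\bA=(\cP-\bB\tilde K)V$ the column $[\det\bA,\ \nu^\circ(0)^\top\adj(\bA)\bB^i]^\top$ is free for $i=1,2$.
\end{enumerate}
These conditions are Zariski open, so we test them separately, and separately for each $i$.

For (P1), the kernel of $\cP$ on $\R_\varepsilon[s]^n$ is $\R\tilde\kappa$, so its image has dimension $n(\varepsilon+1)-1$. This image lies in the kernel of the surjection $\nu^{\circ\top}:\R_{\varepsilon+1}[s]^n\to\R_n[s]$. That kernel has the same dimension, so the two coincide. Thus (P1) says that $\nu^{\circ\top}\bB$ maps $\R_\varepsilon[s]^p$ onto $\R_n[s]$. By \eqref{dims}, this holds when the entries of $\nu^{\circ\top}\bB$ are $s^{\min(l(\varepsilon+1),\,\eta+1)}$, $l=0,\dots,p-1$.

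For (P2), inequality \eqref{dims} lets us choose $\bB$ with $\nu^{\circ\top}[\bB^je_1,\bB^i]=(1,s^2,\dots,s^{2m_i})$, whose transpose is free.

For (P3), keep this last $\bB$ and choose $\tilde K$ so that $\tilde\bA:=\cP-\bB\tilde K=\cP+(\bB^je_1)e_1^\top$. Then $\nu^\circ(s)^\top\tilde\bA(s)=e_1^\top$. If $\tilde\bA(s)x=0$, it follows that $e_1^\top x=0$ and $\cP(s)x=0$, and hence $x=0$. So $V$ exists and $\nu^\circ(s)^\top\bA(s)=e_1^\top V=\nu^\circ(0)^\top$. Consequently $\nu^\circ(0)^\top\adj\bA(s)=\det\bA(s)\,\nu^\circ(s)^\top$. The column in (P3) is therefore $\det\bA(s)\,(1,s^2,\dots,s^{2m_i})^\top$, which is free.

Fix $\bB,\tilde K$ with (P1)--(P3). Let $\theta^\circ$ be the dynamics given by $(\bA,\bB)$, and put $K^\circ=\tilde KV$ and $\kappa^\circ=V^{-1}\tilde\kappa$. At this point $\bA(0)=I$ and $\bA^{K^\circ}=\cP V$.

\subsubsection*{Step 2: A rational family of monitoring triples}
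For arbitrary $\theta$, consider the map $(\kappa,\upsilon)\mapsto\bA\kappa+\bB\upsilon$ between the spaces in (P1). At $\theta^\circ$ it has the same image as the map in (P1), so it is onto. Where it is onto, the orthogonal projection $(\kappa_\theta,\upsilon_\theta)$ of $(\kappa^\circ,K^\circ\kappa^\circ)$ onto its kernel is rational in $\theta$.

Identify a vector polynomial with the matrix whose columns are its coefficients. Where $\kappa_\theta$ has rank $\varepsilon+1$, as it does at $\theta^\circ$, the gain
\[
K(\theta)=K^\circ+(\upsilon_\theta-K^\circ\kappa_\theta)\kappa_\theta^\dagger
\]
is rational and satisfies $K(\theta)\kappa_\theta=\upsilon_\theta$. Hence $\bA^{K(\theta)}(s)\kappa_\theta(s)\equiv0$, and $K(\theta^\circ)=K^\circ$.

Let $K$ be any gain with $\bA^K\kappa_\theta\equiv0$. We show that $\nu^\top\bA^K\equiv0$ has a nonzero solution in $\R_\eta[s]^n$. Write $\bA^K=U_0+sU_1$, and let $\kappa_0,\dots,\kappa_\varepsilon$ be the coefficients of $\kappa_\theta$. Then
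\[
U_0\kappa_0=0,\qquad U_1\kappa_{l-1}=-U_0\kappa_l\quad(1\le l\le\varepsilon),\qquad U_1\kappa_\varepsilon=0 .
\]
So $U_0$ and $U_1$ map the $(\varepsilon+1)$-dimensional span of the $\kappa_l$ into a common subspace of dimension $\varepsilon$. The elements of $\R_\eta[s]^n$ whose coefficients are orthogonal to that subspace form a space of dimension $(\eta+1)^2$. For such $\nu$, the row $\nu^\top\bA^K$ vanishes on the $\kappa_l$. Its vanishing on a complement, which has dimension $\eta$, imposes only $\eta(\eta+2)<(\eta+1)^2$ linear conditions. So a nonzero solution exists.

At $(\theta^\circ,K^\circ)$ the solutions in $\R_\eta[s]^n$ are the real multiples of $\nu^\circ$. Therefore the linear system
\begin{equation}\label{nusys}
\nu^\top\bA^K\equiv0,\qquad\ip{\nu}{\nu^\circ}=|\nu^\circ|^2,\qquad \nu\in\R_\eta[s]^n,
\end{equation}
has an injective coefficient matrix there. Wherever this matrix is injective, the nonzero solution just found is not orthogonal to $\nu^\circ$. So \eqref{nusys} has exactly one solution, which the normal equations express rationally in $(\theta,K)$. Let $\nu_\theta$ be this solution for $K=K(\theta)$.

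Let $\mathcal U$ be the set of $\theta$ at which the three rank conditions of this step hold and $\nu_\theta$ satisfies (M3). It is Zariski open, and it contains $\theta^\circ$ by (P2). Since $p\le n$, condition (M1) also defines a nonempty Zariski open set. Write the intersection of the two sets as $\{\Delta_1\ne0\}$. On it, $(\theta,K(\theta),\nu_\theta)$ is a monitoring triple that depends continuously on $\theta$. Under the hypotheses of Theorem \ref{thm:gen}, $\theta_k$ takes its values in a compact subset of $\{\Delta_1\ne0\}$, and $\theta_{\tau-1}$ is deterministic. This gives Assumption \ref{a4}(a).

\subsubsection*{Step 3: The final block}
Take constant data $(\theta,\bw)$ on the last $r$ stages. Condition (b) of Assumption \ref{a4} is Zariski open, and where it holds the gains $K_k$ are rational in $(\theta,\bw)$. They depend on the noise only through its first two moments, which are fixed. Given (b), condition (c) is Zariski open. So is condition (d), taken with $\theta\in\mathcal U$ and $\nu_{\tau-1}=\nu_\theta$. We show that these sets are nonempty.

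For (b) and (d), take $\theta=\theta^\circ$, $R^i=I$ and all other weights zero. Then $\cM_k=I$ and $K_k=0$. Since $\bA(0)=I$, we have $\bar\mu_k=\nu^\circ(0)$ for all $k$, and (d) follows from (P3).

For (c), fix $i$. Let $v_0,\dots,v_{n-1}$ be the standard basis of $\R^{1\times n}$, with indices taken modulo $n$. Choose dynamics with
\[
v_lA=v_{2l},\qquad v_lD=v_{2l+1},\qquad \bB^j(s)e_1=v_0^\top .
\]
For both players take $G=tI$, $R=I$, $Q=0$ and $L=0$. Condition (b) holds for small $t$. As $t\to0$, the gains tend to zero, and the first row of $t^{-1}\E[\bB_{N-1}^{j\top}G^i\bA^K_{N-1}]$ tends to $v_0A=v_0$. Multiplying $v_0$ by all products of $r-1$ factors from $\{A,D\}$ gives the rows $v_l$ with $0\le l<2^{r-1}$. These span $\R^{1\times n}$ because $2^{r-1}\ge n$. By continuity, $\cO^i_\tau=\R^{1\times n}$ for small $t\ne0$.

Write the intersection of these sets as $\{\Delta_2\ne0\}$. The hypotheses of Theorem \ref{thm:gen} now imply Assumption \ref{a4}, so Theorem \ref{thm:exist} gives an equilibrium.

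\subsubsection*{Step 4: The continuum}
The dynamics $\theta_0$ are deterministic. Replace $K_0=K(\theta_0)$ by $K_0+K'$, where $K'\kappa_{\theta_0}=0$. Such matrices $K'$ form a space of dimension $p\eta>0$. For small $K'$, Step 2 shows that \eqref{nusys} still has a unique solution, which is continuous in $K'$. Conditions (M3) and, if $\tau=1$, (d) are open, so Assumption \ref{a4} remains true. Theorem \ref{thm:exist} gives an equilibrium with
\[
X_1=\bA_0(\omega_0)+\bB_0(\omega_0)(K_0+K').
\]
By (M1), and since $\omega_0$ is not constant, different $K'$ give different random matrices $X_1$. This proves Theorem \ref{thm:gen}. \qed

\end{document}
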